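# When Does Win-Stay Lose-probabilistic-Shift Beat Random Play in Boolean Games?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boolean Games, Decentralized Learning, Social Welfare, Entropy.

**Abstract:** Win-Stay Lose-probabilistic-Shift (WSLpS) is a memoryless algorithm for Boolean games. Each agent polls $k$ of the agents it affects and, on hearing complaints, flips its variables with a probability governed by a parameter $\alpha$. The known guarantee requires that all goals can be met at once. We ask whether, in an arbitrary game, WSLpS satisfies as many agents as coin tossing does. For $k=1$, $\alpha\le 1/2$ and a uniformly random start, we prove that the expected fraction of unsatisfied agents, averaged over any number of iterations, exceeds its value under random play by at most $10r^2\alpha\ln(1/\alpha)$. Here $r$ bounds the number of variables controlled by the agents relevant to one goal. In every game that is not constant-sum, the long-run average is strictly better than random play once $\alpha$ is small enough. Polling more neighbours can destroy this property: for $k\ge2$ and $\frac{k-1}{k}<\alpha<1$, there is a game in which WSLpS loses to random play under every sufficiently strong slowdown. Finally, for any fixed $k$ and $\alpha>\frac{k-1}{k}$, there are games in which WSLpS leaves at least $1/11$ of the agents unsatisfied in the long run, while random play leaves an arbitrarily small fraction.

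## 1 INTRODUCTION

In a Boolean game or BG, every agent controls some propositional variables and wants a propositional formula to be true (Harrenstein et al., 2001; Bonzon et al., 2006). De Clercq et al. (2014) showed how agents can solve such games without revealing their goals, using the WSLpS algorithm of Mihaylov (2012). They established convergence to a Pareto optimal pure Nash equilibrium when some strategy profile satisfies everyone. If there is no such profile, the algorithm never stops, and the agents have to live with the profiles it visits.

**Example 1**
Three people share an office. Agent 1 controls the window $a$ and wants it open, while the other two want it closed: $\varphi_1=a$ and $\varphi_2=\varphi_3=\neg a$. A self-centered agent 1 keeps the window open, leaving 2 agents unsatisfied. Tossing a coin leaves $3/2$ unsatisfied on average. Under WSLpS with $k=1$, agent 1 repeatedly polls one of the three at random and, after a complaint, moves the window with probability $\alpha$. In the long run the window is open a third of the time, and $4/3$ agents are unsatisfied on average.

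This suggests a basic question. *Does listening to complaints always serve the group at least as well as ignoring them?* Agents with private goals cannot tell in advance whether their goals are compatible, so the question concerns every use of WSLpS. The answer is not evident. An agent that hears a complaint does not know which action would help, and its reaction may cause many new complaints. The resulting Markov chain is in general not reversible.

We find that the answer depends on the shape of the response to complaints and on its speed.

- If the shift probability is an increasing affine function of the fraction of complaints, scaled by a factor $\eta\le1/2$, then the time-averaged performance from a random start is at least that of random play, up to an error that vanishes with $\eta$. The error depends on the number of variables controlled by the agents relevant to a goal, but not otherwise on the number of agents or the sizes of their neighbourhoods (Proposition 3.3). This covers WSLpS with $k=1$ and $\alpha\le1/2$.
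- In each game that is not constant-sum, such a rule is strictly better than random play in the long run when $\eta$ is small enough (Proposition 3.4).
- A response that is not affine and nondecreasing on polls of size $k$ loses to random play in some game, for all small $\eta$ (Proposition 4.1). Hence slowed-down WSLpS is safe exactly when $k=1$ or $\alpha=1$ (Corollary 4.2).
- Without a slowdown, no fixed choice of $k$ and $\alpha>\frac{k-1}{k}$ is safe in all games, and the loss can exceed any constant factor (Proposition 4.3).

The positive results assume nothing about the form of the goals or their joint satisfiability. They also give a guarantee for the focused random walk on arbitrary Boolean constraints (Corollary 3.5).

Section 2 fixes the notation. Section 3 proves the guarantees and Section 4 constructs the counterexamples. Section 5 compares the results with earlier work, and Section 6 concludes.

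## 2 PRELIMINARIES

### 2.1 Boolean Games

**Definition 2.1 (Boolean game (Bonzon et al., 2006))**
*A BG $G=(N,V,\pi,\Phi)$ consists of agents $N=\{1,\dots,n\}$, variables $V$, a partition of $V$ into the sets $\pi_i$ controlled by the agents, and a goal $\varphi_j\in\Phi$ over $V$ for each agent $j$.*

A strategy profile is a point $x\in\Omega=\{0,1\}^V$. We write $x_R$ for its restriction to $R\subseteq V$, and $x^v$ for $x$ with $v$ flipped. A goal depends on $v$ if its truth values at $x$ and $x^v$ differ for some $x$.

**Definition 2.2 (Neighbourhood and scope)**
*Agent $i$ is relevant for $j$ if $\varphi_j$ depends on a variable in $\pi_i$. The neighbourhood $Neigh(i)$ consists of all $j$ for which $i$ is relevant, possibly including $i$. The scope $V_j$ is the union of the sets $\pi_i$ over all $i$ relevant for $j$. We put $r=\max_j|V_j|$.*

Variables outside all scopes have no effect, and we drop them from $V$. We assume that some variable remains, so $r\ge1$.

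Let $F_j$ be the set of profiles that falsify $\varphi_j$, and let $H(x)$ be the number of unsatisfied agents at $x$. The game is *constant-sum* if $H$ is constant. For $v\in\pi_i$ define

$$m_v=|\{j:v\in V_j\}|,\qquad c_v(x)=|\{j:v\in V_j,\ x\in F_j\}|,\qquad y_v=c_v/m_v .$$

Thus $m_v=|Neigh(i)|$, and $y_v$ is the unsatisfied fraction of that neighbourhood. Flipping $v$ only affects goals whose scope contains $v$, so

$$c_v(x)-c_v(x^v)=H(x)-H(x^v). \tag{1}$$

**Definition 2.3 (Chance level)**
*Let $p_j=|F_j|/|\Omega|$. The chance level $p=\frac1n\sum_jp_j$ is the expected fraction of unsatisfied agents under uniformly random play.*

### 2.2 WSLpS and Polling Rules

**Definition 2.4 (Polling rule)**
*A polling rule has a poll size $k$, a response $\beta:[0,1]\to[0,1]$ and a speed $\eta\in(0,1]$. The initial profile $X_0$ is uniform. In each iteration, all agents with a nonempty neighbourhood act simultaneously and independently. Agent $i$ polls a uniformly random set of $\min(k,|Neigh(i)|)$ members of $Neigh(i)$ and observes the fraction $Y_i$ that is unsatisfied. It then flips each of its variables independently with probability $\eta\beta(Y_i)$.*

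WSLpS is the rule with $\eta=1$ and

$$\beta_\alpha(0)=0,\qquad \beta_\alpha(y)=\max(\alpha-1+y,\,0)\quad\text{for }y>0.$$

We call $(k,\alpha)$ *admissible* if $\frac{k-1}{k}<\alpha\le1$, which is the range in the convergence result of De Clercq et al. (2014). *Lazy WSLpS* uses the response $\beta_\alpha$ with $\eta<1$. For $k=1$ only $Y_i\in\{0,1\}$ occurs, so WSLpS itself is the rule with $\beta(y)=y$ and $\eta=\alpha$.

With $X_t$ the profile after $t$ iterations, we measure performance by

$$h_T=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\,H(X_t),\qquad h_\infty=\lim_{T\to\infty}h_T .$$

The chain is finite, so the limit exists, and $nh_\infty$ is the mean of $H$ under a stationary distribution.

The *slow chain* is the continuous-time chain in which $v\in\pi_i$ flips at rate $\lambda_v(x)=\mathbb E[\beta(Y_i)\mid x]$. Its generator is

$$Lg(x)=\sum_v\lambda_v(x)\big(g(x^v)-g(x)\big).$$

A distribution $\mu$ is stationary for it iff $\mathbb E_\mu Lg=0$ for all $g$. If $\beta$ is affine, then $\lambda_v=\beta(y_v)$, whatever the value of $k$.

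**Lemma 2.1**
*Fix $G$, $k$ and $\beta$. If $\mathbb E_\mu H<np$ for every stationary distribution $\mu$ of the slow chain, then $h_\infty<p$ for all sufficiently small $\eta$. The same holds with both inequalities reversed.*

*Proof.* The transition matrix of the rule is $I+\eta L+O(\eta^2)$. Hence any limit point, as $\eta\to0$, of its stationary distributions is stationary for the slow chain. The claim follows by compactness. □

## 3 GUARANTEES FOR AFFINE RULES

In this section $k$ is arbitrary and $\beta(y)=a+by$, with $a\ge0$, $b>0$ and $a+b\le1$. We construct a nonnegative function of the distribution of the profile that vanishes at the uniform distribution. In the slow chain it decreases whenever the agents do worse than random play.

Let $\mu$ be a distribution on $\Omega$ and $\prec$ a linear order on $V$. Define

$$P_v(x)=\mu\big(x_v\mid x_u,\ u\prec v\big),$$

with the value $1/2$ if the condition has probability zero. Then $\mu(x)=\prod_vP_v(x)$. For each agent $j$ put

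$$\rho_j(x)=2^{-|V_j|}\prod_{v\notin V_j}P_v(x).$$

This is the distribution obtained by generating the variables in order as under $\mu$, except that the variables of $V_j$ are set by fair coins. Terms with weight zero are omitted from all sums below.

**Lemma 3.1**
*For every $\mu$ and $\prec$, with $q_j=\mu(F_j)$,*

$$\sum_v\mathbb E_\mu[c_v\ln 2P_v]\ \ge\ \sum_jq_j\ln\frac{q_j}{p_j}\ \ge\ \mathbb E_\mu H-np .$$

*If the two outer expressions are equal, then $\mu=\rho_j$ on $F_j$ for every $j$.*

*Proof.* On the support of $\mu$ we have $\sum_{v\in V_j}\ln2P_v=\ln(\mu/\rho_j)$. The left-hand side therefore equals

$$\sum_j\sum_{x\in F_j}\mu(x)\ln\frac{\mu(x)}{\rho_j(x)}. \tag{2}$$

Under $\rho_j$ the variables of $V_j$ are independent and uniform. They determine membership of $F_j$, so $\rho_j(F_j)=p_j$. The log-sum inequality now gives the first bound.

The second bound follows from $s\ln(s/t)\ge s-t$, in which equality holds only for $s=t$. Applying this inequality to each term of (2) gives the last assertion. □

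We also have $\mathbb E_\mu\ln2P_v\ge0$, since this quantity is $\ln 2$ minus the conditional entropy of one bit. As $m_v\beta(y_v)=am_v+bc_v$, it follows that

$$\sum_vm_v\,\mathbb E_\mu[\beta(y_v)\ln2P_v]\ \ge\ b\,(\mathbb E_\mu H-np). \tag{3}$$

Next we choose the order at random. Give each variable an independent exponential lifetime $\tau_v$ with mean $m_v$, and let $u\prec v$ iff $\tau_u>\tau_v$. Every order has positive probability. We write $\mathbb E_\prec$ for the average over this order. For nonempty $R\subseteq V$, let $\mu_R$ be the marginal of $\mu$ on $R$, and let

$$\omega_R=\int_0^\infty\Pr\big(\{v:\tau_v>s\}=R\big)\,ds .$$

**Definition 3.1 (Entropy potential)**
*The entropy potential of $\mu$ is $\Psi(\mu)=\mathbb E_\mu g_\mu$, where*

$$g_\mu(x)=\sum_{R\ne\emptyset}\omega_R\ln\big(2^{|R|}\mu_R(x_R)\big).$$

The potential is a positive combination of the relative entropies of the marginals of $\mu$ with respect to uniform distributions. So $\Psi\ge0$, and $\Psi=0$ at the uniform distribution. If $\mu_t$ is everywhere positive and differentiable in $t$, then

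$$\frac{d}{dt}\Psi(\mu_t)=\sum_x\dot\mu_t(x)\,g_{\mu_t}(x). \tag{4}$$

Indeed, differentiating the logarithms contributes only multiples of $\sum_x\dot\mu_t(x)=0$.

**Lemma 3.2**
*Let $\lambda_v:\Omega\to[0,\infty)$ be rates such that $\mu(x)\lambda_v(x)>0$ implies $\mu(x^v)>0$. Then*

$$\sum_v\mathbb E_\mu\big[\lambda_v(x)\big(g_\mu(x)-g_\mu(x^v)\big)\big]\ \ge\ 2\sum_vm_v\,\mathbb E_\prec\mathbb E_\mu[\lambda_v\ln2P_v].$$

*Equality implies that $\mu(x)=\mu(x^v)$ whenever $\mu(x)\lambda_v(x)>0$.*

*Proof.* Let $v\in R$. The density of $\tau_v$ at $s$ is $\Pr(\tau_v>s)/m_v$. Conditioning on $\tau_v$ therefore gives

$$\Pr\big(\{u:u\preceq v\}=R\big)=\omega_R/m_v .$$

When $\{u:u\preceq v\}=R$, we have $\mu_R(x_R)/\mu_R((x^v)_R)=P_v(x)/(1-P_v(x))$. Sets $R$ that do not contain $v$ contribute equally to $g_\mu(x)$ and $g_\mu(x^v)$. Hence, whenever $\mu(x)\lambda_v(x)>0$,

$$g_\mu(x)-g_\mu(x^v)=m_v\,\mathbb E_\prec\ln\frac{P_v(x)}{1-P_v(x)} .$$

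For $0<P<1$ we have $P/(1-P)\ge(2P)^2$, with equality only at $P=1/2$. This proves the inequality. For the equality case, use an order in which $v$ comes last. □

In the slow chain, (3), (4) and Lemma 3.2 give $\frac d{dt}\Psi\le-2b(\mathbb EH-np)$. The actual rule flips many variables at once, so we must also bound their interference.

**Proposition 3.3**
*For every BG, every $\eta\le1/2$ and every $T\ge1$,*

$$h_T\le p+\frac{10r^2}{b}\,\eta\ln\frac1\eta .$$

*In particular, WSLpS with $k=1$ and $\alpha\le1/2$ satisfies $h_T\le p+10r^2\alpha\ln(1/\alpha)$.*

*Proof.* We spread each iteration over a unit of time. Fix $t$, write $X=X_t$, and put $\theta_v=\eta\beta(Y_i)$ for $v\in\pi_i$. Let $U_v$ be independent uniform variables on $(0,1)$. For $s\in[0,1]$, obtain $Z=Z_s$ from $X$ by flipping every $v$ with $U_v<s\theta_v$. Then $Z_0=X_t$, and we may take $Z_1=X_{t+1}$.

The distribution $\mu_{t+s}$ of $Z_s$ is polynomial in $s$. It is everywhere positive, because $X_0$ is uniform and $\eta\le1/2$.

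Let $A_v=\theta_v/(1-s\theta_v)$ if $v$ has not been flipped at time $s$, and $A_v=0$ otherwise. Given $X$ and the polls, the flips are independent and have probabilities $s\theta_v$. Thus, for every function $g$,

$$\frac d{ds}\mathbb E\,g(Z)=\sum_v\mathbb E\big[\lambda_v(Z)\big(g(Z^v)-g(Z)\big)\big], \tag{5}$$

where now $\lambda_v(z)=\mathbb E[A_v\mid Z=z]\in[0,2\eta]$.

*The rates are close to affine.* We claim that

$$\mathbb E\,\big|\lambda_v(Z)-\eta\beta(y_v(Z))\big|\le5r\eta^2. \tag{6}$$

Since $\beta$ is affine, $\bar\theta_v:=\mathbb E[\theta_v\mid X]=\eta\beta(y_v(X))$. The difference in (6) is the conditional expectation, given $Z$, of the sum of the following three terms.

1. The term $A_v-\theta_v$. Its mean absolute value is $2s\,\mathbb E\theta_v^2\le2\eta^2$.
2. The term $\theta_v-\bar\theta_v$. Let $Z'$ be $Z$ with the variables of $\pi_i$ reset to their values in $X$. Given $X$, the profile $Z'$ is independent of $\theta_v$. Also $\Pr(Z\ne Z')\le|\pi_i|\eta\le r\eta$. So for every $g$ with $|g|\le1$,
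$$\mathbb E[(\theta_v-\bar\theta_v)g(Z)]=\mathbb E[(\theta_v-\bar\theta_v)(g(Z)-g(Z'))]\le2r\eta^2 .$$
Taking $g$ to be the sign of $\mathbb E[\theta_v-\bar\theta_v\mid Z]$ bounds the mean absolute value of this conditional expectation by $2r\eta^2$.
3. The term $\eta b\,(y_v(X)-y_v(Z))$. Each goal has different truth values at $X$ and $Z$ with probability at most $r\eta$. The mean absolute value is therefore at most $r\eta^2$.

Adding the three bounds proves (6).

*The effect of the error.* Put $e_v=\lambda_v/\eta-\beta(y_v)$ and $\mu=\mu_{t+s}$. Then $e_v\le2$ and $\mathbb E_\mu|e_v|\le5r\eta$. For every order,

$$\ln\frac1{2P_v}\le\ln\frac1\eta+\frac{\eta}{2P_v}\qquad\text{and}\qquad\ln2P_v\le\ln\frac1\eta .$$

Using the first bound where $e_v\ge0$ and the second where $e_v<0$, we get

$$-e_v\ln2P_v\le|e_v|\ln\frac1\eta+\frac\eta{P_v}.$$

Since $\mathbb E_\mu[1/P_v]=2$ and $2\le3\ln2$, this yields

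$$\mathbb E_\mu[e_v\ln2P_v]\ge-8r\eta\ln(1/\eta). \tag{7}$$

*Integration.* Note that $\sum_vm_v=\sum_j|V_j|\le nr$. Combining (4), (5) and Lemma 3.2 with (3) and (7) gives

$$\frac d{ds}\Psi(\mu_{t+s})\le-2\eta\Big(b\,(\mathbb E_{\mu_{t+s}}H-np)-8nr^2\eta\ln\frac1\eta\Big).$$

Integrate over $s$ and sum over $t<T$. Because $\Psi(\mu_T)\ge0=\Psi(\mu_0)$,

$$\frac1{nT}\int_0^T\mathbb E_{\mu_u}H\,du\le p+\frac{8r^2}{b}\eta\ln\frac1\eta .$$

Finally, $\mathbb EH(X_t)\le\mathbb EH(Z_s)+nr\eta$, as in item 3. Since $r\eta\le(2r^2/b)\,\eta\ln(1/\eta)$, the result follows. □

In a constant-sum game every rule performs exactly at the chance level. In all other games, slow affine rules do better.

**Proposition 3.4**
*If $G$ is not constant-sum, then $h_\infty<p$ for all sufficiently small $\eta$, where the threshold may depend on $G$ and the rule. In particular, this holds for WSLpS with $k=1$ and sufficiently small $\alpha$.*

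*Proof.* By Lemma 2.1, it suffices to show $\mathbb E_\mu H<np$ for every stationary distribution $\mu$ of the slow chain. Each of these is a mixture of stationary distributions of closed communicating classes. So assume that the support of $\mu$ is one such class $\mathcal C$.

Lemma 3.2 applies with $\lambda_v=\beta(y_v)$, and its left-hand side is zero by stationarity. With (3) we obtain $\mathbb E_\mu H\le np$. Suppose that equality holds. Then equality holds in Lemma 3.2 and, for every order, throughout Lemma 3.1. We show that $H$ is constant.

By Lemma 3.2, the two ends of every transition in $\mathcal C$ have the same mass. Hence $\mu$ is uniform on $\mathcal C$.

Let $x\in\mathcal C$ and $V_j\ne\emptyset$. Let $Q$ be the set of profiles that agree with $x$ outside $V_j$. The goal $\varphi_j$ is not constant and depends only on $V_j$, so there is some $x'\in Q\cap F_j$. For an order in which the variables of $V_j$ come last, $\rho_j(x')$ is the average of $\mu$ over $Q$. This average is positive, and it equals $\mu(x')$ by Lemma 3.1. It is therefore $1/|\mathcal C|$, which forces $Q\subseteq\mathcal C$. Every variable lies in some scope, so $\mathcal C$ is closed under all flips and $\mathcal C=\Omega$.

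Stationarity of the uniform distribution means that $\sum_v(\lambda_v(x)-\lambda_v(x^v))=0$ for all $x$. By (1),

$$\sum_v\frac{H(x)-H(x^v)}{m_v}=0 .$$

If $x$ maximizes $H$, then so does every $x^v$. Thus $H$ is constant, a contradiction. □

The same lemmas apply to the continuous-time version of the random walk of Papadimitriou (1991).

**Corollary 3.5**
*Consider finitely many arbitrary constraints on Boolean variables, where a uniformly random assignment violates constraint $j$ with probability $p_j$. Start from a uniformly random assignment, and let each violated constraint flip each of its variables at rate 1. Let $\bar q_j$ be the expected fraction of the time interval $[0,T]$ during which $j$ is violated. Then, for every $T>0$,*

$$\sum_j\bar q_j\ln\frac{\bar q_j}{p_j}\le0,\qquad\text{and hence}\qquad\sum_j\bar q_j\le\sum_jp_j .$$

*Proof.* Let $V_j$ be the set of variables of constraint $j$. The construction of $\Psi$ and Lemma 3.2 work with any positive numbers in place of the $m_v$, and we take them all to be 1. The distribution $\mu_t$ is everywhere positive and the flip rates are $\lambda_v=c_v$. So (4) and Lemmas 3.1 and 3.2 give

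$$\frac d{dt}\Psi(\mu_t)\le-2\sum_j\mu_t(F_j)\ln\frac{\mu_t(F_j)}{p_j}.$$

Integrate over $[0,T]$ and use the convexity of $q\mapsto q\ln(q/p_j)$. □

## 4 GAMES IN WHICH RANDOM PLAY WINS

We now show that neither the affine response nor the small speed can be dropped. The first construction exposes an agent to a rapidly fluctuating number of complaints. A response that is not affine can then rank two actions in the wrong order.

**Proposition 4.1**
*Fix $k$ and $\beta$. Suppose that $\beta$ does not agree on $\{0,\frac1k,\dots,1\}$ with a nondecreasing affine function. Then there is a BG in which $h_\infty>p$ for all sufficiently small $\eta$.*

*Proof.* Consider the Bernstein polynomial

$$B(y)=\sum_{l=0}^k\beta(l/k)\binom kl y^l(1-y)^{k-l}.$$

Affine functions are their own Bernstein polynomials, and the Bernstein basis is linearly independent. So $B$ is not a nondecreasing affine function. In particular $B\not\equiv0$, which implies $\kappa:=B(1/2)>0$.

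There are numbers $y_{00},y_{01},y_{10},y_{11}\in[0,1]$ with

$$y_{10}+y_{11}>y_{00}+y_{01},\qquad B(y_{10})+B(y_{11})<B(y_{00})+B(y_{01}). \tag{8}$$

This is clear if $B$ is affine and decreasing. Otherwise $B$ is not affine, so there are $u,u'\in(0,1)$ with midpoint $\bar u$ such that $B(u)+B(u')\ne2B(\bar u)$. Of the pairs $(u,u')$ and $(\bar u,\bar u)$, let $(y_{10},y_{11})$ be the one with the smaller sum of $B$-values, and let $(y_{00},y_{01})$ be the other. Increasing $y_{10}$ slightly gives (8).

For $m\ge k$, let $f(c)$ be the expected response to a poll of $k$ out of $m$ agents, of whom $c$ are unsatisfied. Then $f(c)\to B(y)$ as $m\to\infty$ and $c/m\to y$. For $d,\sigma\in\{0,1\}$ put

$$c(d,\sigma)=\lfloor my_{d\sigma}\rfloor,\qquad C_d=\tfrac12\sum_\sigma c(d,\sigma),\qquad f_d=\tfrac12\sum_\sigma f(c(d,\sigma)).$$

By (8), we can fix $m$ so large that $C_1>C_0$ and $f_1<f_0$.

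*The game.* There are $m+2s$ agents. Agent 1 controls a variable $w$, and agent 2 controls $z=(z_1,\dots,z_s)$. Every other agent controls one variable on which no goal depends. Let $\sigma(z)$ be the parity of $z$, and let $\mathbf 1$ be the all-ones vector.

- For $j\le m$, the goal $\varphi_j$ has the truth value of $w$ when $z=\mathbf 1$. When $z\neq\mathbf 1$, it holds iff $j>c(w,\sigma(z))$.
- Of the other $2s$ agents, half have the goal $z_1$ and half have the goal $\neg z_1$.

The case $z=\mathbf 1$ ensures that $Neigh(1)=\{1,\dots,m\}$. In the slow chain, $w$ therefore flips at rate $f(c(w,\sigma(z)))$ whenever $z\ne\mathbf 1$. The neighbourhood of agent 2 consists of the last $2s$ agents, exactly half of whom are unsatisfied, and at most $m$ others. So as $s\to\infty$, each $z_l$ flips at rate $\kappa+o(1)$, uniformly over all profiles.

*Stationary behaviour.* Let $\mu$ be any stationary distribution of the slow chain. We apply $\mathbb E_\mu Lg=0$ to three choices of $g$.

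1. For the indicator of $z=\mathbf 1$, we get $s(\kappa+o(1))\,\mu(z=\mathbf 1)\le1$. Hence $\mu(z=\mathbf 1)=o(1)$.
2. Let $g$ be $(-1)^{\sigma(z)}$ times the indicator of $w=d$. Then $Lg=-2s\kappa g+o(s)$ uniformly, so $\mathbb E_\mu g=o(1)$. Given $w=d$, the two parities thus have masses $\mu(w=d)/2+o(1)$ under $\mu$.
3. For the indicator of $w=1$, the first two items give $\mu(w=0)f_0=\mu(w=1)f_1+o(1)$.

Consequently $\mu(w=1)=\gamma+o(1)$, where $\gamma=f_0/(f_0+f_1)>1/2$. It follows that

$$\mathbb E_\mu H=s+(1-\gamma)C_0+\gamma C_1+o(1),\qquad np=s+\tfrac12(C_0+C_1)+o(1).$$

The difference tends to $(\gamma-\frac12)(C_1-C_0)>0$, uniformly in $\mu$. Fix a large $s$ and apply Lemma 2.1. □

**Corollary 4.2**
*Let $(k,\alpha)$ be admissible. If $k=1$ or $\alpha=1$, then in every BG that is not constant-sum, lazy WSLpS has $h_\infty<p$ for all sufficiently small $\eta$. Otherwise there is a BG in which it has $h_\infty>p$ for all sufficiently small $\eta$.*

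*Proof.* If $k=1$ or $\alpha=1$, the response is $\alpha y$ on all fractions that can occur, and Proposition 3.4 applies. Otherwise

$$\beta_\alpha(1/k)-\beta_\alpha(0)=\alpha-1+\tfrac1k\ \ne\ \tfrac1k=\beta_\alpha(2/k)-\beta_\alpha(1/k),$$

and Proposition 4.1 applies. □

The second construction uses simultaneous moves. If a goal depends on the parity of many agents, even a small shift probability randomizes that parity in a single iteration. Further complaints then have almost no additional effect.

**Proposition 4.3**
*For every admissible $(k,\alpha)$ and every $\varepsilon>0$, there is a BG with one variable per agent in which $p\le\varepsilon$ and WSLpS has $h_\infty\ge1/11$.*

*Proof.* Let $K$ be a large multiple of 5 and let $s=K^3$. All asymptotics refer to $K\to\infty$.

*The game.* There are $2K$ blocks $S_1,\dots,S_K,S'_1,\dots,S'_K$, each consisting of $s$ agents with one variable each. Another $s$ agents control variables on which no goal depends. Let $\xi_l$ and $\zeta_l$ be the parities of the variables in $S_l$ and $S'_l$, respectively.

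Call a vector in $\{0,1\}^K$ *heavy* if it has at least $0.6K$ ones. Call it *balanced* if its number of ones is strictly between $0.4K$ and $0.6K$. A uniform vector is heavy with some probability $\delta=o(1)$, and balanced with probability $1-2\delta$. By Stirling's formula, $\delta=e^{-(D+o(1))K}$ with $D=0.6\ln1.2+0.4\ln0.8<0.021$.

Each of the following $2K+1$ goals is assigned to $s$ agents.

- For $l\le K$, the goal $\psi_l$ fails iff $\xi$ is heavy and $\zeta_l=0$.
- For $l\le K$, the goal $\psi'_l$ fails iff $\zeta$ is heavy and $\xi_l=0$.
- The goal $\chi$ holds iff exactly one of $\xi$ and $\zeta$ is heavy.

The chance level is at most $(K\delta+1)/(2K+1)=o(1)$.

*One iteration.* An agent in $S_l$ is relevant for exactly $K+2$ of these goals, namely $\psi_1,\dots,\psi_K$, $\psi'_l$ and $\chi$. At least one of them always holds:

- $\psi_1$ holds if $\xi$ is not heavy;
- $\chi$ holds if only $\xi$ is heavy;
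- some $\psi_{l'}$ holds if both vectors are heavy.

The blocks $S'_l$ are symmetric. Call a block *active* if one of its $K+2$ goals fails. Inactive blocks do not change.

Put $\theta=1-k(1-\alpha)\in(0,1]$. For $y\in\{0,\frac1k,\dots,1\}$ we have $\theta y\le\beta_\alpha(y)\le y$. The agents of an active block therefore flip independently with a common probability $q$, where

$$\frac\theta{K+2}\le q\le1-\frac1{K+2}.$$

The parity of the block changes with probability $(1-(1-2q)^s)/2$, and $|1-2q|^s\le e^{-\theta K^2}$. Up to a total variation error of $Ke^{-\theta K^2}=o(\delta)$, an iteration thus redraws the parities of all active blocks uniformly and independently.

*The long run.* Let $E$ be the set of profiles in which exactly one of $\xi,\zeta$ is heavy. Let $E'\subseteq E$ consist of those in which the other vector is balanced.

Outside $E$ the goal $\chi$ fails, so all blocks are active. The next profile then lies in $E'$ with probability $2\delta(1-2\delta)+o(\delta)=(2-o(1))\delta$.

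Now take a profile in $E'$, say with $\xi$ heavy. All blocks $S_l$ are active, while $S'_l$ is active iff $\zeta_l=0$. The new $\xi$ is balanced with probability $1-2\delta$, up to the error above. The vector $\zeta$ keeps its ones and redraws its fewer than $0.6K$ zeros. By Hoeffding's inequality, more than $0.4K$ zeros remain with probability at most

$$e^{-2(0.1K)^2/(0.6K)}=e^{-K/30}=o(\delta).$$

Otherwise the new $\zeta$ is heavy. So the chain leaves $E'$ with probability at most $(2+o(1))\delta$.

Under any stationary distribution $\mu$, the flows into and out of $E'$ are equal. Hence

$$(1-\mu(E))(2-o(1))\delta\le\mu(E')(2+o(1))\delta\le\mu(E)(2+o(1))\delta,$$

which gives $\mu(E)\ge\frac12-o(1)$. At every profile in $E$, the vector that is not heavy has more than $0.4K$ zeros, so more than $0.4Ks$ agents are unsatisfied. As $n=(2K+1)s$, we conclude that $h_\infty\ge\frac1{10}-o(1)$. □

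In these games $r=2K^4$. They show that the error term of Proposition 3.3 cannot be replaced by one that tends to zero with $\alpha$ uniformly in $r$.

## 5 RELATED WORK

De Clercq et al. (2014) study the convergence of WSLpS in BGs whose goals are jointly satisfiable. Their experiments favour altruistic over self-centered agents and, with suitable values of $\alpha$, larger polls over smaller ones. Our results concern the profiles visited along the way, in arbitrary games. They support altruism, but they reveal a cost of larger polls that does not appear when only convergence time is measured. Duffy et al. (2013) give a related decentralized constraint solver, also with a convergence theorem for satisfiable instances.

The closest analysis of unsatisfiable instances that we know of is by Semerjian and Monasson (2003). They consider the walk of Corollary 3.5 on CNF formulas, up to the unit of time. They solve it exactly for clauses of length one, and their solution shows that it is no worse than a random assignment in that case. For longer clauses they study random formulas through expansions and approximations. Corollary 3.5 holds for every instance, with constraints of any type and length. Rigorous analyses of the walk, such as (Papadimitriou, 1991; Coja-Oghlan and Frieze, 2014; Gao et al., 2026), instead bound the time to find a solution in particular classes of formulas. The same is true of the analysis of the resampling algorithm in (Moser and Tardos, 2010).

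Random play is a demanding benchmark for efficient algorithms. For parity constraints on three variables, it is NP-hard to beat it by a fixed fraction of the constraints, even when almost all of them can be satisfied (Håstad, 2001). One should therefore not expect a bound of the form $p-\varepsilon$ for all games that are not constant-sum within polynomially many iterations.

Stronger long-run guarantees are available to agents with more resources. The payoff-based rules of Pradelski and Young (2012) and Marden et al. (2014) select efficient equilibria or outcomes as their noise vanishes. They assume interdependent games, and each agent stores a mood and benchmark values. Memoryless agents that count *all* their satisfied neighbours can flip at a rate that decays exponentially in this count. By (1), this gives a reversible chain that favours small $H$, as in the trap model of Bouchaud (1992). Such a rule falls outside Definition 2.4, and it keeps moving even when everyone is satisfied. Proposition 4.1 is similar in spirit to the result of Schlag (1998), who singles out proportional rules by requiring improvement in all environments. His setting is imitation in bandit problems.

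Several ingredients of our proofs are classical. The function $\Psi(\mu)$ is the weighted potential of Hart and Mas-Colell (1989), with weights $1/m_v$, of the cooperative game that assigns to $R$ the relative entropy of $\mu_R$. The random order is of the kind used for weighted Shapley values (Kalai and Samet, 1987). Averages of marginal entropies go back to Han (1978), and $\rho_j$ is an intervention in the sense of Pearl (2000). What we add is the use of this potential, through Lemma 3.1, as a Lyapunov function for play driven by complaints.

## 6 CONCLUSION

We compared WSLpS with random play in arbitrary BGs. With one polled neighbour, $\alpha\le1/2$ and a random start, the expected time-averaged fraction of unsatisfied agents is at most the chance level plus $10r^2\alpha\ln(1/\alpha)$. In any game that is not constant-sum, a sufficiently small $\alpha$ is strictly better than random play in the long run. Among admissible parameters, slowing the algorithm down gives this guarantee exactly when $k=1$ or $\alpha=1$, and no fixed parameters give it without a slowdown. It remains open how large the advantage in Proposition 3.4 is, and what the best dependence on $r$ in Proposition 3.3 is.
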